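# Single-Sink Buy-at-Bulk Network Design with Any Number of Disjoint Paths

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** In single-sink buy-at-bulk network design with protection, each of $h$ terminals in an undirected graph sends its demand to a root along $k$ disjoint paths. Every edge has its own sub-additive cost function. Let $D$ be the ratio of the total demand to the smallest demand.

For edge-disjoint paths we give a randomized $O(\log h\log D)$-approximation. The ratio is *independent of $k$*, and is $O(\log^2 h)$ for unit demands. For vertex-disjoint paths the ratio is $O(k\log h\log D)$. We also show that, for unit demands and concave costs, the inflated greedy algorithm is an $O(k\log^4 h)$-approximation for vertex-disjoint paths. Chekuri and Korula had proved a bound of $2^{O(\sqrt{\log h})}$ for each fixed $k$.

When $k$ is part of the input, the dependence on $D$ cannot be removed. For edge-disjoint paths the natural linear program has integrality gap $\Omega(\log D/(\log\log D)^2)$. With demands written in binary, there is no $2^{\log^{1-\epsilon}n}$-approximation on inputs of size $n$ unless NP has quasi-polynomial time algorithms.

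## 1 Introduction

We are given an undirected graph $G=(V,E)$, a root $r$, a set $T\subseteq V-r$ of $h\ge2$ terminals, and an integer $k$. Terminal $t$ has demand $d_t$. We scale so that $\min_t d_t=1$, and put $D=\sum_t d_t$.

To treat several kinds of disjointness together, we fix a set $W\subseteq V-r$ of *fragile* vertices. Paths starting at $t$ are *disjoint* if no two share an edge or a vertex of $W-t$. The choices $W=\emptyset$, $W=V\setminus(T+r)$ and $W=V-r$ give edge-, element- and vertex-disjoint paths. A *routing* of $t$ is a set of $k$ disjoint simple paths from $t$ to $r$. We assume that every terminal has one.

In non-uniform SS-$k$-BUY-AT-BULK, each edge $e$ has a non-decreasing sub-additive function $f_e$ with $f_e(0)=0$. We must choose a routing for every terminal and minimize $\sum_e f_e(y_e)$, where $y_e$ is the total demand of the terminals whose routings use $e$. The problem is *uniform* if all the $f_e$ are multiples of one function. If each $f_e$ is constant on positive loads, we get SS-$k$-CONNECTIVITY.

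**Motivation:** The problem combines economies of scale with protection against failures, and each of these is well understood alone. For $k=1$ there is an $O(\log h)$-approximation for arbitrary demands [17], also relative to the natural linear program [6]. For edge-connectivity, Jain's algorithm [13] has ratio 2 however large $k$ is. It is natural to ask whether the combined problem also has a good ratio that does not deteriorate with $k$.

Antonakopoulos *et al.* [1] introduced the protected problem and treated $k=2$ with one cable type. Chekuri and Korula [7] studied the single-sink problem with vertex-disjoint paths. They obtained the ratio $(\log h)^{O(b)}$ for $k=2$ with $b$ cable types. For the non-uniform problem with unit demands and fixed $k$ they obtained $2^{O(\sqrt{\log h})}$, by analyzing an algorithm of Charikar and Karagiozova [3]. General demands cost them a further factor logarithmic in the spread of the demands.

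Later polylogarithmic ratios are for $k=2$, where they extend to many sinks. Gupta, Krishnaswamy and Ravi [11] treated the uniform edge-disjoint problem, and Chekuri and Jain [5] recently treated the non-uniform vertex-disjoint problem. The case $k\ge3$ is listed as open in [4], even for uniform costs.

**Results and Technical Contributions:** Throughout the paper $k$ is part of the input, and

$$\gamma=\begin{cases}2&\text{if no terminal is fragile,}\\ 4k-2&\text{otherwise.}\end{cases}$$

Thus $\gamma=2$ for edge- and element-disjoint paths. We prove the following.

- A randomized $O(\gamma\log h\log D)$-approximation for non-uniform SS-$k$-BUY-AT-BULK, relative to the natural LP (Theorem 5).
- A ratio of $O(\gamma\log^4h)$ for the inflated greedy algorithm of [3, 7], for unit demands and concave costs (Theorem 6).
- For edge-disjoint paths and demands written in binary, $2^{\log^{1-\epsilon}n}$-hardness unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$ (Theorem 8).
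- For edge-disjoint paths, an integrality gap of $\Omega(\log D/(\log\log D)^2)$ (Theorem 9).

This answers the question above for a single sink and edge-disjoint paths. A polylogarithmic ratio holds for all $k$ when the demands are quasi-polynomially bounded. Under the stated assumption, none exists for unrestricted demands. For vertex-disjoint paths some dependence on $k$ is needed even with unit demands, since SS-$k$-CONNECTIVITY is then as hard as Label Cover [15].

Algorithms for $k=1$ repeatedly let a terminal hand its demand to another terminal. For larger $k$, the demand must be handed to as many as $k$ terminals. Paying for all their routings multiplies path lengths by $k$ at every level of aggregation. Our main observation (Lemma 1) is that it suffices to pay for *the longest one*. Lengths then grow additively, provided we bound the worst length at each level. An average bound is no longer enough, and Sections 3 and 4.1 give two ways to deal with this.

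The second ingredient (Lemma 2) bounds the total cost of connecting terminals to one another. Bounds of this order against an integral optimum are due to Chuzhoy and Khanna [10]; see also [8]. For $W=\emptyset$ the bound is closely related to the Lovász–Cherkassky theorem. We need it against a fractional solution, and prove it by uncrossing the non-uniform balls of [7], whose analysis lost a factor exponential in $k$.

Our sampling step is the cost-sharing argument of Gupta *et al.* [12]. Grouping terminals by their fractional lengths follows the reduction to length-bounded design in [4].

## 2 Connectivity

Fix edge weights $w\ge0$, and write $w(x)=\sum_e w_ex_e$. We identify a set of paths with the incidence vector of its edges. Let $t\ne r$ and $S\subseteq V\setminus\{t,r\}$. As in [7], an *augmentation* for $t$ with respect to $S$ consists of $k$ disjoint paths from $t$, each ending in $S+r$. In particular, a fragile vertex is the end of at most one path.

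Let $Cost_w(t,S)$ be the least weight of an augmentation, or $\infty$ if there is none. Then $Cost_w(t)=Cost_w(t,\emptyset)$ is the least weight of a routing. A maximum over the empty set is taken to be $0$.

**LEMMA 1.** *For all $t$ and $S$ as above,*
$$Cost_w(t)\le Cost_w(t,S)+\max_{s\in S}Cost_w(s).$$

Let $\mathcal P_t$ be the convex hull of the routings of $t$. A vector $x\in[0,1]^E$ *supports* $t$ if $x\ge g$ for some $g\in\mathcal P_t$.

**LEMMA 2.** *If $x\in[0,1]^E$ supports every terminal of $S\subseteq T$, then*
$$\sum_{t\in S}Cost_w(t,S-t)\le\gamma\, w(x).$$

Both proofs use the dual of the augmentation problem.

### 2.1 Non-uniform Balls

Write $[a]_+=\max\{a,0\}$. A *ball* $p$ for $(t,S)$ assigns to each vertex $v$ an interval $[p^-(v),p^+(v)]\subseteq[0,\infty)$, subject to two conditions:

1. If $v\notin W-t$, the interval is a single point, denoted $p(v)$.
2. If $v\in S+r$, then $p^-(v)=0$.

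For a vertex $v$ and an edge $e=uv$, define
$$\mathrm{wid}_p(v)=p^+(v)-p^-(v),$$
$$\mathrm{gap}_p(e)=\max\{0,\ p^-(u)-p^+(v),\ p^-(v)-p^+(u)\}.$$
So the gap is the distance between the intervals at the two ends. The *penalty* and *value* of $p$ are
$$\mathrm{pen}(p)=\sum_v \mathrm{wid}_p(v)+\sum_e[\mathrm{gap}_p(e)-w_e]_+,\qquad \mathrm{val}(p)=k\,p(t)-\mathrm{pen}(p).$$

**PROPOSITION 3.** *$Cost_w(t,S)$ is the supremum of $\mathrm{val}(p)$ over the balls for $(t,S)$. If it is finite, the supremum is attained, and a minimum-weight augmentation can be found in polynomial time.*

**PROOF.** Split each $v\in W-t$ into $v^{in}$ and $v^{out}$, joined by an arc of capacity 1 and weight 0. For other vertices let $v^{in}=v^{out}=v$. Replace each edge $e=uv$ by arcs $u^{out}v^{in}$ and $v^{out}u^{in}$ of capacity 1 and weight $w_e$. For $s\in S+r$, join $s^{out}$ to a new sink by an uncapacitated arc of weight 0.

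Every augmentation gives a flow of value $k$ from $t$ to the sink. Conversely, an acyclic integral flow of value $k$ never uses both arcs of an edge, so it gives an augmentation. Hence $Cost_w(t,S)$ is the optimum of a min-cost flow problem. By LP duality it equals the supremum of
$$k\,\phi(t)-\sum_{ab}[\phi(a)-\phi(b)-w_{ab}]_+$$
over all $\phi$ with $\phi(s^{out})\le0$ for $s\in S+r$. The sum is over the arcs of capacity 1. This includes the case in which no flow exists, because the dual is always feasible.

Replacing $\phi$ by $[\phi]_+$ does not decrease the objective. Neither does raising $\phi(v^{in})$ to $\phi(v^{out})$ when it is smaller. The functions that remain are exactly the balls, with $p^+(v)=\phi(v^{in})$ and $p^-(v)=\phi(v^{out})$. At most one arc of each edge then contributes to the sum, so the objective is $\mathrm{val}(p)$. ∎

A ball can be cut at any height $\theta\ge0$. Define $p'=[p-\theta]_+$ and $p''=\min\{p,\theta\}$ by applying these maps to both ends of every interval. The two maps are non-decreasing and sum to the identity. So each width or gap of $p$ is the sum of the corresponding widths or gaps of $p'$ and $p''$. Since $[a+b-w]_+\ge[a-w]_++[b-w]_+$ for $a,b,w\ge0$, we get
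$$\mathrm{pen}(p)\ge \mathrm{pen}(p')+\mathrm{pen}(p'').\tag{1}$$

**PROOF OF LEMMA 1.** We may assume $S\neq\emptyset$. Let $p$ be any ball for $(t,\emptyset)$. Choose $s\in S$ maximizing $p^-(s)$, and cut $p$ at $\theta=p^-(s)$.

The upper part $p'$ is a ball for $(t,S)$, and $p'(t)\ge p(t)-\theta$. In the lower part the interval of $s$ is the single point $\theta$, so $p''$ is a ball for $(s,\emptyset)$. By (1) and Proposition 3,
$$\mathrm{val}(p)\le\big(k\,p'(t)-\mathrm{pen}(p')\big)+\big(k\theta-\mathrm{pen}(p'')\big)\le Cost_w(t,S)+Cost_w(s).$$
Now take the supremum over $p$. ∎

### 2.2 The Dual-Packing Analysis

**PROOF OF LEMMA 2.** For each $t\in S$ take an optimal ball $p_t$ for $(t,S-t)$. Call $I\subseteq S$ *independent* if $p_t^+(s)=0$ for all distinct $s,t\in I$.

We first partition $S$ into at most $\gamma/2$ independent sets. If no terminal is fragile, $S$ itself is independent. Otherwise we use a coloring argument, as in [10].

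Fix $t$. If $|S-t|\ge k$, cut $p_t$ at the $k$th largest value $\theta$ of $p_t^+(s)$ over $s\in S-t$. In the lower part at least $k$ vertices have the interval $[0,\theta]$, so its penalty is at least $k\theta$. By (1), the upper part is again an optimal ball. We may therefore assume that, for each $t$, at most $k-1$ terminals $s\in S-t$ have $p_t^+(s)>0$.

Join $t$ to each of these terminals. Every subgraph of the resulting graph has a vertex of degree at most $2k-2$. So it can be colored with $2k-1$ colors, and the color classes are independent.

It remains to prove that $\sum_{t\in I}\mathrm{val}(p_t)\le2w(x)$ for a nonempty independent set $I$. Add a dummy index $r$ with $p_r\equiv0$, and let indices range over $I+r$. We uncross the balls by setting
$$q_t^-(v)=\Big[p_t^-(v)-\max_{s\ne t}p_s^+(v)\Big]_+,\qquad q_t^+(v)=\Big[p_t^+(v)-\max_{s\ne t}p_s^-(v)\Big]_+ .$$
Then $q_r\equiv 0$. For $t\in I$, independence shows that $q_t$ is a ball for $(t,\emptyset)$ with $q_t(t)=p_t(t)$. We claim that for every vertex $v$ and edge $e$,
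$$\sum_t \mathrm{wid}_{q_t}(v)\le\sum_t \mathrm{wid}_{p_t}(v),\tag{2}$$
$$\sum_t \mathrm{gap}_{q_t}(e)\le2w_e+\sum_t[\mathrm{gap}_{p_t}(e)-w_e]_+.\tag{3}$$

For (2), let $[a_t,b_t]$ be the interval of $v$ in $p_t$. Let index 1 maximize $a_t$, and let index 2 maximize $b_t$ among the other indices. For $t\neq1$ we have $\mathrm{wid}_{q_t}(v)=[b_t-a_1]_+\le b_t-a_t$. Also $q_1^+(v)\le b_1-a_2$ and $q_1^-(v)=[a_1-b_2]_+$. So indices 1 and 2 together contribute at most
$$b_1-a_2-[a_1-b_2]_++[b_2-a_1]_+=(b_1-a_1)+(b_2-a_2).$$
This proves (2).

For (3), let $e=uv$. At each vertex, at most one index $t$ has $q_t^->0$. Thus at most two of the gaps on the left are positive. If none is, there is nothing to prove. Otherwise, after possibly exchanging $u$ and $v$, there are two cases.

- There is one positive gap, $q_t^-(u)-q_t^+(v)$. Choose $s\ne t$ maximizing $p_s^-(v)$. Then $q_t^-(u)\le p_t^-(u)-p_s^+(u)$ and $q_t^+(v)\ge p_t^+(v)-p_s^-(v)$.
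- There are two, $q_t^-(u)-q_t^+(v)$ and $q_s^-(v)-q_s^+(u)$, with $s\ne t$. They are at most $p_t^-(u)-p_s^+(u)$ and $p_s^-(v)-p_t^+(v)$ respectively.

In both cases the left side of (3) is at most
$$\big(p_t^-(u)-p_t^+(v)\big)+\big(p_s^-(v)-p_s^+(u)\big)\le \mathrm{gap}_{p_t}(e)+\mathrm{gap}_{p_s}(e).$$
This proves (3).

Along any path from $t\in I$ to $r$, the gaps and widths of $q_t$ add up to at least $q_t(t)$. A vertex of positive width lies on at most one path of a routing. Summing over the $k$ paths and averaging over routings, we get
$$k\,p_t(t)=k\,q_t(t)\le\sum_v \mathrm{wid}_{q_t}(v)+\sum_e x_e\,\mathrm{gap}_{q_t}(e),$$
because $x$ supports $t$. Sum this over $t\in I$, and apply (2), (3) and $x_e\le1$. The result is
$$\sum_{t\in I}k\,p_t(t)\le2w(x)+\sum_{t\in I}\mathrm{pen}(p_t),$$
as required. ∎

## 3 Connectivity with a Length Bound

In this section each edge has a cost $c_e\ge0$ and a length $\ell_e\ge0$. The length of a routing is the total length of its $k$ paths. The following algorithm receives a set $A\subseteq T$, a cost budget $X>0$ and a length bound $L>0$.

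> **SAMPLE-AND-AUGMENT:** Start with $H=\emptyset$. While $A\ne\emptyset$, perform the following round.
>
> 1. Set $w_e=|A|\,c_e/X+\ell_e/L$.
> 2. Put each terminal of $A$ in $S$ independently with probability $1/2$.
> 3. For each $t\in A\setminus S$ with $Cost_w(t,S)\le8\gamma$, add to $H$ a minimum-weight augmentation for $t$ with respect to $S$, and delete $t$ from $A$.

**THEOREM 4.** *Suppose there are $g^t\in\mathcal P_t$, for $t\in A$, such that $\ell(g^t)\le L$ for all $t$ and the coordinatewise maximum of the $g^t$ has cost at most $X$. Then the number $N$ of rounds has expectation $O(\log h)$. The output has $c(H)\le8\gamma NX$, and it contains a routing of length at most $8\gamma NL$ for every $t\in A$.*

This is an $(O(\gamma\log h),O(\gamma\log h))$ bicriteria guarantee. For edge-disjoint paths, it extends the bounds of Marathe *et al.* [16] from $k=1$ to every $k$.

**PROOF.** Consider a round that starts with $a=|A|$ terminals. Let $x=\max_{t\in A}g^t$, taken over the current set $A$. Then $c(x)\le X$ and $\ell(x)\le aL$, so $w(x)\le2a$. The event $t\in S$ is independent of the set $S-t$. Hence, by Lemma 2,
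$$\mathbb E\sum_{t\in A}Cost_w(t,S-t)=2\,\mathbb E\sum_{t\in S}Cost_w(t,S-t)\le4\gamma a .$$
So in expectation at least $a/2$ terminals have $Cost_w(t,S-t)\le8\gamma$. By the same independence, in expectation at least $a/4$ terminals are deleted. It follows that $\Pr[N>j]\le h(3/4)^j$, and so $\mathbb E N=O(\log h)$.

Each augmentation added in the round has cost at most $8\gamma X/a$ and length at most $8\gamma L$. This gives the bound on $c(H)$.

A terminal deleted in round $j$ is augmented with respect to terminals that are all deleted in later rounds. Apply Lemma 1 in the graph $(V,H)$ with weights $\ell$. By downward induction on $j$, the terminal has a routing in $H$ of length at most $8\gamma(N-j+1)L$. ∎

## 4 Buy-at-Bulk Network Design

A *two-cost* instance is one in which $f_e(y)=c_e+\ell_ey$ for $y>0$. The usual reduction to such instances introduces parallel edges. We must prevent a terminal from using two copies of one edge.

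Replace $e=uv$ by a free edge $um_e$, where $m_e$ is a new non-fragile vertex, followed by parallel edges from $m_e$ to $v$. For $0\le j\le\log_2D$, the $j$th parallel edge has cost $f_e(2^j)$ and length $f_e(2^j)/2^j$. Routings in the new graph correspond to routings in $G$ with a choice of $j$ on each edge used.

A load $y>0$ on the $j$th copy pays $(1+y/2^j)f_e(2^j)$. This is always at least $f_e(y)$, and it is at most $3f_e(y)$ when $2^j\le y<2^{j+1}$. So the optimum grows by a factor of at most 3. By sub-additivity, any solution maps back to $G$ at no greater cost.

The natural relaxation of a two-cost instance is the following.

$$\textbf{Primal-BB}\qquad\min\ c(x)+\sum_{t\in T}d_t\,\ell(g^t)$$
$$g^t\in\mathcal P_t,\quad g^t\le x\quad(\forall t\in T),\qquad x\in[0,1]^E.$$

It can be solved in polynomial time. Describe $g^t$ by a flow of value $k$ in the network of Proposition 3, adding the flows on the two arcs of each edge. Such a flow is a convex combination of integral flows, and each of these contains a routing.

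**THEOREM 5.** *There is a randomized algorithm for non-uniform SS-$k$-BUY-AT-BULK with expected polynomial running time and expected approximation ratio $O(\gamma\log h\log D)$. For two-cost instances the ratio holds against the optimum of **Primal-BB**.*

**PROOF.** By the reduction, we may assume a two-cost instance. Let $(x,g)$ be an optimal LP solution of value $X$, and let $L_t=\ell(g^t)$. If $X=0$, every terminal has a routing of zero cost and length, which we find by min-cost flow. So assume $X>0$.

Since $d_t\ge1$, we have $L_t\le X$. Put $t$ in class $A_j$, where $j\ge0$ is the least integer with $L_t\le2^jX/D$. There are $O(\log D)$ classes. Run SAMPLE-AND-AUGMENT on each $A_j$ with budget $X$ and length bound $2^jX/D$. Give every terminal its shortest routing in the union of the outputs.

By Theorem 4, the expected fixed cost is $O(\gamma\log h\log D)X$. The length bound used for $t$ is at most $2L_t+X/D$. So the expected cost due to lengths is at most
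$$O(\gamma\log h)\sum_t d_t\,(2L_t+X/D)=O(\gamma\log h)\,X. \qquad ∎$$

### 4.1 The Inflated Greedy Algorithm

We now turn to the algorithm analyzed in [7], which solves no linear program. Assume that all demands are 1 and each $f_e$ is concave. A jump at 0 is allowed, so this covers the two-cost instances produced above.

> **RANDOM-INFLATED-GREEDY** [3, 7]:
>
> 1. List the terminals in uniformly random order $t_1,\dots,t_h$.
> 2. In step $i$, add load $h/i$ along the routing of $t_i$ that increases the current cost least.

**THEOREM 6.** *For unit demands and concave cost functions, the expected cost of RANDOM-INFLATED-GREEDY is $O(\gamma\log^4h)\,\mathrm{OPT}$.*

Lemma 1 involves a maximum, so one terminal with an expensive routing could harm many later terminals. The analysis therefore fixes a threshold and permanently discards every terminal whose augmentation exceeds it. Lemma 2 applies to whichever terminals remain, so few are discarded at each level.

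**PROOF.** Let $y_e$ be the load before step $i$, and let $\delta_i=h/i$. The price per unit on edge $e$ in this step is
$$w^i_e=\frac{f_e(y_e+\delta_i)-f_e(y_e)}{\delta_i}.$$
Put $\Lambda_i=Cost_{w^i}(t_i)$. The inflated loads cost $\sum_i\delta_i\Lambda_i$ in total, and the true loads cost no more.

Concavity has two consequences. First, $w_e^i\le f_e(\delta)/\delta$ whenever $0<\delta\le\delta_i$. In particular $w^i_e\le f_e(1)$, so $\Lambda_i\le\mathrm{OPT}$. Second, if $i'<i$ and the routing of $t_{i'}$ uses $e$, then $w^i_e\le w^{i'}_e$. Hence $Cost_{w^i}(t_{i'})\le\Lambda_{i'}$.

Let $J=\lfloor\log_2h\rfloor$. For $0\le j\le J$, *phase* $j$ consists of the steps $i$ with $2^j\le i<2^{j+1}$, and $T_j$ is its set of terminals. Define $u^j_e=f_e(\delta)/\delta$ with $\delta=h/2^{j+1}$. Then $w^i\le u^j$ throughout phase $j$. By Lemma 1, for a step $i$ of phase $j$ and any set $S$ of earlier terminals,
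$$\Lambda_i\le Cost_{u^j}(t_i,S)+\max_{t_{i'}\in S}\Lambda_{i'}.\tag{4}$$

Fix an optimal solution, with loads $y^*_e$. For $Y\subseteq T$, let $H_Y$ be the union of its routings of the terminals in $Y$. If $y^*_e>0$, then $f_e(\delta)/\delta\le f_e(y_e^*)(1/\delta+1/y_e^*)$. If $Y$ is a uniformly random set of a given size, then $\Pr[e\in H_Y]\le\min\{1,|Y|y_e^*/h\}$. Together these give
$$\mathbb E\,u^j(H_Y)\le\big(2^{j+1}+|Y|\big)\,\mathrm{OPT}/h.\tag{5}$$

Fix $\theta>0$, and define
$$U_0=\{t\in T: Cost_{u^0}(t)\le\theta\},$$
$$U_{j+1}=\{t\in U_j\setminus T_j:\ Cost_{u^{j+1}}(t,\,U_j\cap T_j)\le\theta\}.$$
The set $U_j$ is determined by $T_0,\dots,T_{j-1}$. By (4) and induction on $j$, every $t_i\in U_j\cap T_j$ has $\Lambda_i\le(j+1)\theta$.

Now fix a step $i$ of phase $j$. We bound the probability that $t_i\notin U_j$. By (5) with $Y=\{t_i\}$ and Markov's inequality, $\Pr[t_i\notin U_0]\le3\,\mathrm{OPT}/(h\theta)$.

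For $m<j$, put $Y=T_m+t_i$, a uniformly random set of size $2^m+1$. Condition on $T_0,\dots,T_{m-1}$ and on $Y$. This fixes $S=Y\cap U_m$, and leaves $t_i$ uniform in $Y$. We have $t_i\in U_m\setminus U_{m+1}$ exactly when $t_i\in S$ and $Cost_{u^{m+1}}(t_i,S-t_i)>\theta$. By Lemma 2 with $x=H_Y$, this event has conditional probability at most
$$\frac{\gamma\,u^{m+1}(H_Y)}{|Y|\,\theta}.$$
By (5), its unconditional probability is at most $5\gamma\,\mathrm{OPT}/(h\theta)$.

Add these bounds and take $\theta=\lambda/(J+1)$. For every $\lambda>0$ we obtain
$$\Pr[\Lambda_i>\lambda]\le\frac{5\gamma(J+1)^2\,\mathrm{OPT}}{h\lambda}.$$
Since $\Lambda_i\le \mathrm{OPT}$,
$$\mathbb E\Lambda_i\le\frac{\mathrm{OPT}}h+\int_{\mathrm{OPT}/h}^{\mathrm{OPT}}\Pr[\Lambda_i>\lambda]\,d\lambda=O(\gamma\log^3h)\,\frac{\mathrm{OPT}}h.$$
Multiplying by $h/i$ and summing over $i$ proves the theorem. ∎

## 5 The Dependence on the Demands

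In this section paths are edge-disjoint. We reduce from the following covering problem.

There is a set $Z$ of *items*. Item $z$ has a positive integer price and two *ports* $a_z,b_z$ of its own. There are also $h$ *tests*. Test $i$ is a graph $N_i$ on the ports and two further nodes $\sigma_i,\tau_i$. A set $F\subseteq Z$ *passes* test $i$ if $\sigma_i$ and $\tau_i$ are connected in $N_i+\{a_zb_z:z\in F\}$. We assume that $Z$ passes every test. Let $\mathrm{opt}$ be the least price of a set that passes all of them.

Each test will be enforced by one terminal, which must not benefit from the graphs of the other tests. Later tests are hidden from it by their lengths, as in the encoding of priorities in [9]. Earlier tests lie behind edges that the terminal has to saturate. Padding the requirement in order to block routes goes back to [14]. The new point is that a single edge per port blocks all earlier tests at once.

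Construct $G$ as follows, and set $k=2|Z|+1$.

1. For each port $u$, create a path $u_0,u_1,\dots,u_h$ with $u_0=r$, called its *spine*.
2. For each item $z$, join $(a_z)_h$ and $(b_z)_h$ by an *item edge*.
3. For each test $i$, create a terminal $t_i$ and a copy of $N_i$ in which port $u$ is the vertex $u_i$. Add the edges $t_i\sigma_i$ and $\tau_ir$, and an edge $t_iu_i$ for every port $u$. All edges added for test $i$ have *level* $i$.

Let $m$ be the number of edges of $G$, and let $\Gamma$ be the total price of $Z$. Put $B=mh\Gamma$ and $Q=mhB^h$. An item edge has length 0, and its cost is $Q$ times the price of the item. An edge of level $i$ has cost 0 and length $B^i$. Spine edges have zero cost and length. Terminal $t_i$ has demand $B^{h-i}$. All these numbers have polynomially many bits.

**LEMMA 7.** *This two-cost instance satisfies $Q\cdot\mathrm{opt}\le\mathrm{OPT}\le Q\,(\mathrm{opt}+1)$.*

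**PROOF.** Let $F$ pass all tests. For each port $u$, give $t_i$ the path $t_i,u_i,u_{i-1},\dots,u_0$. For its last path, take a simple $\sigma_i$–$\tau_i$ path witnessing test $i$, and add $t_i\sigma_i$ and $\tau_ir$. Realize each item on this path by its item edge and the parts of its two spines between positions $i$ and $h$.

These $k$ paths are edge-disjoint and have total length at most $mB^i$. So lengths contribute at most $hmB^h=Q$ to the objective. This proves the upper bound.

Now consider any solution. If some $t_i$ uses an edge of level above $i$, the solution pays at least $B^{h+1}=Q\Gamma\ge Q\cdot\mathrm{opt}$. Otherwise, let $F$ be the set of items whose edges are used. It suffices to show that $F$ passes every test.

Suppose it fails test $i$. Let $K$ be the component of $\sigma_i$ in $N_i+\{a_zb_z:z\in F\}$, so that $\tau_i\notin K$. Define
$$K'=\{t_i,\sigma_i\}\cup\{u_j:\ u\text{ is a port in }K,\ j\ge i\}.$$
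The routing of $t_i$ uses only spine edges, item edges of $F$, and edges of level at most $i$. Of these, exactly one edge per port $u$ leaves $K'$, and no other edge does. That edge is $u_iu_{i-1}$ if $u\in K$, and $t_iu_i$ if $u\notin K$. So $k-1$ edges separate $t_i$ from $r$, a contradiction. ∎

A Label Cover instance consists of a bipartite graph with edge set $\mathcal E$, a label set for each side, and a map $\pi_{vv'}$ from left labels to right labels for every edge $vv'$. A labeling satisfies $vv'$ if $\pi_{vv'}$ sends the label of $v$ to the label of $v'$.

We use the following consequence of the PCP theorem [2] and parallel repetition [18]. Fix $\epsilon>0$, and assume $\mathrm{NP}\not\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$. Then no polynomial-time algorithm distinguishes satisfiable instances of size $M$ from those in which every labeling satisfies at most a fraction $\eta=2^{-\log^{1-\epsilon}M}$ of the edges.

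**THEOREM 8.** *Fix $\epsilon\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$, non-uniform SS-$k$-BUY-AT-BULK with edge-disjoint paths has no polynomial-time $2^{\log^{1-\epsilon}n}$-approximation. Here $n$ is the input size, $k$ is part of the input, and demands, costs and lengths are written in binary.*

**PROOF.** Delete isolated vertices from the Label Cover instance. For each vertex $v$ and each label $\alpha$ of its side, create an item $(v,\alpha)$ of price $\deg(v)$. The test for an edge $vv'$, with map $\pi$, has the edges
$$\sigma\,a_{(v,\alpha)},\qquad b_{(v,\alpha)}\,a_{(v',\pi(\alpha))},\qquad b_{(v',\beta)}\,\tau$$
for all $\alpha$ and $\beta$. The edges of the middle type form disjoint stars, one for each $\beta$ in the image of $\pi$. So $F$ passes the test exactly when it contains both $(v,\alpha)$ and $(v',\pi(\alpha))$ for some $\alpha$.

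A satisfying labeling gives $\mathrm{opt}\le2|\mathcal E|$. Conversely, let $F$ pass all tests at price $2\rho|\mathcal E|$, and let $n_v\ge 1$ be its number of items at $v$. The average of $n_v+n_{v'}$ over the edges is $2\rho$.

Label each vertex with a uniformly random one of its items in $F$. Edge $vv'$ is satisfied with probability at least $1/(n_vn_{v'})\ge4/(n_v+n_{v'})^2$. By convexity, the expected fraction of satisfied edges is at least $1/\rho^2$. In the second case of Label Cover we therefore have $\mathrm{opt}\ge2|\mathcal E|/\sqrt\eta$.

By Lemma 7, the two cases are separated by a factor of at least $1/(2\sqrt\eta)$ in OPT. Since $n=M^{O(1)}$, starting from Label Cover with parameter $\epsilon/2$ gives the theorem. ∎

The same construction shows that an analysis against the LP cannot save much of the factor $\log D$.

**THEOREM 9.** *For edge-disjoint paths, there are two-cost instances with arbitrarily large $D$ and with $h,k=O(\log D)$ on which **Primal-BB** has integrality gap $\Omega(\log D/(\log\log D)^2)$.*

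**PROOF.** Take $q$ groups of $R=2^{q-1}$ items, all of price 1. To form a test, permute each group independently and uniformly at random. For $1\le j\le R$, connect the $j$th items of the groups in series between $\sigma$ and $\tau$. A set passes the test exactly when it contains one of these $R$ chains.

Suppose $|F|\le qR/2$. By the AM–GM inequality, a given chain lies in $F$ with probability at most $2^{-q}$. So $F$ passes a random test with probability at most $1/2$. Take $h=qR+1$ independent tests. A union bound over the $2^{qR}$ subsets of $Z$ shows that some choice of tests has $\mathrm{opt}>qR/2$.

In the LP, let each terminal take the uniform mixture of the $R$ routings that its chains give in the proof of Lemma 7. Set $x_e=1/R$ on item edges and $x_e=1$ elsewhere. This solution is feasible and has value at most $Q(q+1)$. By Lemma 7, the gap is at least $R/4$.

Finally, $\log B=\Theta(q)$, so $\log D=\Theta(h\log B)=\Theta(q^2R)$ and $q=\Theta(\log\log D)$. ∎

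On these instances Theorem 5 is tight up to a factor polynomial in $\log\log D$. We leave open whether the multicommodity problem with unit demands and edge-disjoint paths has a polylogarithmic ratio independent of $k$.
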